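\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{alg}{Algorithm}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{A Gaussian-Regularized Bundle Algorithm for Nonconvex-Concave and Convex-Nonconcave Minimax Problems:\\ Game Stationarity below the $\eps^{-5/2}$ Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

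\begin{document}
\maketitle

\begin{abstract}
The alternating gradient projection algorithm of Xu, Zhang, Xu and Lan finds an $\eps$-stationary pair of a smooth nonconvex-concave or convex-nonconcave minimax problem with $\cO(\eps^{-4})$ gradient evaluations. Later work reduced this to $\cO(\eps^{-5/2})$ and gave a matching lower bound for worst-case feasible sets. With no further assumption on the objective, we show that the exponent $5/2$ can be lowered on many standard sets. We propose a Gaussian-regularized bundle (GRB) algorithm whose oracle complexity is $\tO(\eps^{-12/5})$, with the Gaussian width of the concave player's set in place of its diameter. On the probability simplex the dimension enters only logarithmically. On the $\ell_p$ ball, $1\le p\le2$, the exponent is $2+2p/(3p+2)$, and on every set the leading term is within logarithmic factors of the known one or better. The main tool is a regularizer of small slope that replaces the usual quadratic one.

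We also prove that every deterministic first-order algorithm needs $\Omega(\eps^{-16/7})$ calls on the simplex, so the optimal exponent there lies strictly between $2$ and $5/2$. With separate tolerances $\eps_x,\eps_y$ for the two players, our upper bound is $\tO(\eps_x^{-2}\eps_y^{-2/5})$, and it is optimal up to logarithms when $\eps_y=\eps_x^{5/3}$.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{P}
\min_{x\in\X}\max_{y\in\Y} f(x,y),\tag{P}
\end{equation}
in which $\X\subset\R^n$ and $\Y\subset\R^m$ are nonempty compact convex sets and $\nabla f$ is $L$-Lipschitz. The problem is nonconvex-concave if $f(x,\cdot)$ is concave, and convex-nonconcave if $f(\cdot,y)$ is convex. We look for a pair at which the first-order conditions of both players hold up to $\eps$, a criterion known as game stationarity. In distributionally robust learning and in learning over several domains, $y$ is a vector of weights and $\Y$ is the probability simplex.

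Among single-loop algorithms, the alternating gradient projection (AGP) algorithm of Xu et al.\ \cite[Theorems 3.2 and 4.2]{AGP} has complexity $\cO(\eps^{-4})$ in both settings. Smoothed gradient descent-ascent \cite{SGDA} has the same rate for nonconvex-concave problems, and Li et al.\ \cite{Li} reached $\cO(\eps^{-3})$ by combining smoothing with dual perturbation. Among nested-loop algorithms, Lin et al.\ \cite{LJJ} and Ostrovskii et al.\ \cite{OLR} obtained $\tO(\eps^{-5/2})$. The logarithms were removed by Ke et al.\ \cite{Ke} and, with a single loop, by Zhang, Xu and So \cite{ZXS}. The leading term in \cite{ZXS} is
\begin{equation}\label{sota}
\cO\Big(\frac{L\Delta}{\eps^2}\sqrt{\frac{L\diam\Y}{\eps}}\Big),
\end{equation}
where $\Delta$ bounds the initial gap of $\Phi=\max_{y\in\Y}f(\cdot,y)$. That paper also proves a matching lower bound for projected zero-respecting methods, in the worst case over feasible sets. For the stronger criterion of near-stationarity of $\Phi$, the worst-case order is $\eps^{-3}$ \cite{Pan,Wu}. When $m$ is small one can use cutting planes in $y$, at a cost proportional to $m$. Our interest is in large $m$, where we know of no published improvement of \eqref{sota} for general $f$, even on the simplex.

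In convex minimization the shape of the feasible set is now known to affect the exponent. Euclidean-smooth functions can be minimized over the $\ell_1$ ball at the rate $\tO(T^{-3})$. This was shown by Ouyang \cite{Ouyang} for quadratics, and by Mart\'inez-Rubio et al.\ \cite{MBGM} and Loginov et al.\ \cite{Loginov} in general. Inserting these methods into a proximal point scheme does not improve \eqref{sota}. Each proximal step needs dual accuracy of order $\eps^2$, which at the rate $T^{-3}$ costs $\eps^{-2/3}$ calls, more than the factor $\eps^{-1/2}$ in \eqref{sota}. That factor comes from subtracting a quadratic of slope $\eps$ from $f$, and the curvature of such a quadratic is determined by $\diam\Y$ alone.

\medskip\noindent{\bfseries Contributions}. We construct a regularizer of slope at most $\eps$ that is adapted to $\Y$, and a bundle method that exploits it. Every regularized dual subproblem is then solved to accuracy of order $\eps^2/L$ in $\tO(N)$ calls, where
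\[
N\le\Big\lceil\min\big\{(L\diam\Y/\eps)^{1/2},\ (Lw(\Y)/\eps)^{2/5}\big\}\Big\rceil
\]
and $w$ is the Gaussian width. The total complexity is $\tO(NL\Delta\eps^{-2}+N^3)$ (Theorems \ref{thm:main} and \ref{thm:cnc}). We also prove a lower bound on the simplex for all deterministic algorithms (Theorem \ref{thm:lower}). Table \ref{tab} compares the rates.

The results have two limitations. First, they concern oracle calls. Unlike AGP, our algorithm has nested loops, uses function values, and evaluates Gaussian averages of solutions of explicit convex programs; we do not bound its arithmetic cost. Second, for equal tolerances the exponents $16/7$ and $12/5$ do not match.

\begin{table}[ht]
\centering
\caption{Oracle complexity of game stationarity for nonconvex-concave problems}\label{tab}
\smallskip
\begin{tabular}{l|c|c|c}
\hline
 & any $\Y$ & $\ell_p$ ball, $1\le p\le2$ & simplex\\ \hline
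AGP \cite{AGP} & $\cO(\eps^{-4})$ & $\cO(\eps^{-4})$ & $\cO(\eps^{-4})$\\
Li et al.\ \cite{Li} (single loop) & $\cO(\eps^{-3})$ & $\cO(\eps^{-3})$ & $\cO(\eps^{-3})$\\
\cite{Ke,ZXS} & $\cO(\eps^{-5/2})$ & $\cO(\eps^{-5/2})$ & $\cO(\eps^{-5/2})$\\
{\bfseries GRB} & $\tO(\eps^{-5/2})$ & $\tO(\eps^{-2-2p/(3p+2)})$ & $\tO(\eps^{-12/5})$\\
{\bfseries Lower bound} & & & $\Omega(\eps^{-16/7})$\\ \hline
\end{tabular}
\end{table}

Several ingredients are borrowed. The outer proximal loop and the use of two tolerances follow \cite{LJJ,OLR}. The conjugate of a Gaussian-smoothed support function appears as a regularizer in online learning \cite{ALST}. Averaged minimizers are a form of the Steiner point, whose stability was used for convex body chasing in \cite{BKLLS,Sellke} and for convex optimization in \cite{MG,MBGM,Loginov}. The acceleration step is that of bundle-level methods \cite{Lan}. The lower bound uses the zero-chain method \cite{CDHS}; as in \cite{ZXS}, the chain involves both players, and a small residual forces norm constraints to be inactive. What is new is a regularizer that has small slope and also stabilizes averaged minimizers at every accuracy level (Lemma \ref{lem:reg}), the resulting rates, and a hard instance that fits inside a simplex.

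Section \ref{sec:alg} presents the algorithm. Sections \ref{sec:ncc} and \ref{sec:cnc} analyze it in the two settings, Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:end} concludes.

\medskip\noindent{\bfseries Notation}. The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is its unit ball, and $s_+=\max\{s,0\}$. We write $\mathcal P_C$, $\mathcal N_C$ and $h_C$ for the projection, normal cone and support function of a convex set $C$. The vector $g$ is standard Gaussian in $\R^m$, and $w(C)=\E h_C(g)$. An oracle call returns $f$ and $\nabla f$ at a point of $\X\times\Y$. The symbols $\cO$ and $\Omega$ hide absolute constants, except where only the dependence on the tolerances is displayed. The symbol $\tO$ also hides logarithms, including $\log m$.

\section{A Gaussian-Regularized Bundle Algorithm for \eqref{P}}\label{sec:alg}
We first fix the smoothness assumption and the termination criterion.

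\begin{ass}\label{ass}
The function $f$ is continuously differentiable, and $\nabla f$ is $L$-Lipschitz on $\X\times\Y$.
\end{ass}

The blockwise assumption of \cite{AGP} implies this one with $L=2\max_{i,j}L_{ij}$.

\begin{defi}\label{def:stat}
A pair $(x,y)\in\X\times\Y$ is \emph{$(\eps_x,\eps_y)$-stationary} if
\[
\dist\big(0,\nabla_xf(x,y)+\mathcal N_\X(x)\big)\le\eps_x,\qquad
\dist\big(0,-\nabla_yf(x,y)+\mathcal N_\Y(y)\big)\le\eps_y .
\]
It is \emph{$\eps$-stationary} if this holds with $\eps_x=\eps_y=\eps$.
\end{defi}

If $\nu\in\mathcal N_\X(x)$ and $\beta>0$, then $x=\mathcal P_\X(x+\nu/\beta)$, so $\beta\|x-\mathcal P_\X(x-\nabla_xf/\beta)\|\le\|\nabla_xf+\nu\|$. The same holds for $y$. Thus the stationarity gap of \cite[Definition 2.1]{AGP} is at most $\sqrt2\eps$ at an $\eps$-stationary pair, for all stepsizes. Conversely, if that gap is at most $\eps$ for stepsizes $1/L$, one projected descent-ascent step gives a $2\eps$-stationary pair.

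The set $\Y$ enters the complexity through the following number.

\begin{defi}\label{def:N}
For $s>0$, let $N(\Y,s)$ be the least positive integer $N$ for which there is a compact convex set $K\subset\R^m$ with
\[
\Y\subset K+N^2s\,\mathbb B,\qquad w(K)\le N^{5/2}s .
\]
\end{defi}

Taking for $K$ a point of $\Y$, or $\Y$ itself, gives
\begin{equation}\label{Nbound}
N(\Y,s)\le\Big\lceil\min\big\{(\diam\Y/s)^{1/2},\ (w(\Y)/s)^{2/5}\big\}\Big\rceil
\end{equation}
whenever $\Y$ has more than one point.

In the rest of this section and in the lemmas of Section \ref{sec:ncc}, Assumption \ref{ass} holds, $f(x,\cdot)$ is concave, and $0<\eps_y\le\eps_x$. We take $L=1$, which is achieved by dividing $f$ and the tolerances by $L$. Let $N=N(\Y,\eps_y)$, let $K$ be a corresponding set, and put
\begin{gather*}
D=\diam(\X\times\Y),\qquad \Lambda=\log(2+D/\eps_y),\\
\mu=\frac1{8N^2},\qquad \sigma=\frac{\eps_y}{16\sqrt N},\qquad \zeta=\frac{\eps_y}{64},\qquad \eta=\frac{\zeta^2}2,\qquad \eta'=\frac{\eta}{32N}.
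\end{gather*}
By \eqref{Nbound}, $\log N=\cO(\Lambda)$.

The algorithm works with $f(x,y)-r(y)$, where
\begin{equation}\label{reg}
\psi(\theta)=\E h_K(\theta+\sigma g),\qquad
Q(y,u)=\psi^*(u)+\frac\mu2\|y-u\|^2,\qquad r(y)=\min_uQ(y,u),
\end{equation}
and $\psi^*$ is the convex conjugate of $\psi$. For $K=\{0\}$ this is a quadratic regularizer, as in AGP. Jensen's inequality and the subadditivity of $h_K$ give $h_K\le\psi\le h_K+\sigma w(K)$. Hence $\psi^*$ has domain $K$, and
\begin{equation}\label{range}
-N^2\eps_y^2/16\le-\sigma w(K)\le\psi^*\le0\quad\text{on }K .
\end{equation}

For a proximal center $z\in\X$, define
\[
F_z(x,y)=f(x,y)+\|x-z\|^2,\qquad \varphi_z(y)=-\min_{x\in\X}F_z(x,y).
\]
The function $F_z(\cdot,y)$ is $1$-strongly convex and $3$-smooth. After $j$ projected gradient steps of size $1/3$ its optimality gap is at most $(2/3)^{j-1}D^2$. So for $q\in\Y$, $\cO(\Lambda)$ calls produce an $\eta'$-minimizer $x_q$ of $F_z(\cdot,q)$ on $\X$, together with the \emph{cut}
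\[
\ell_q(y)=-F_z(x_q,q)-\ip{\nabla_yf(x_q,q)}{y-q}.
\]
A \emph{model} $M$ is a maximum of finitely many cuts. For $\theta\in\R^m$ let
\begin{equation}\label{V}
V_M(\theta)=\min_{(y,u)\in\Y\times K}\big\{M(y)+Q(y,u)-\ip\theta u\big\}.
\end{equation}
This function is concave and Lipschitz, so it is differentiable almost everywhere. Where it is differentiable, the minimizer $\xi_M(\theta)$ is unique: its $u$-part is $-\nabla V_M(\theta)$, and the objective is strongly convex in $y$. For $t>0$ the \emph{center} of $M$ is
\[
C_t(M)=\E\,\xi_M(tg)\in\Y\times K .
\]
It is a deterministic point, and computing it needs no oracle call. We write $c_y$ for the $y$-part of a pair $c$, and $(M+Q)(y,u)=M(y)+Q(y,u)$.

\begin{alg}[Dual procedure at the center $z$]\label{alg:inner}\leavevmode
\begin{description}
\item[Step 1:] Pick $q\in\Y$ and set $M=\ell_q$. Let $\bar\xi$ minimize $M+Q$ on $\Y\times K$. Set $\delta=D^2+\eta$ and $\alpha=1/N$.
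\item[Step 2:] (One phase.) Set $t=\sqrt{\delta/(32N^3)}$. Repeat the following until $2N$ serious steps have been made in this phase. Compute
\[
c=C_t(M),\qquad q=(1-\alpha)\bar\xi_y+\alpha c_y,\qquad M'=\max\{M,\ell_q\},\qquad c'=C_t(M').
\]
If $\|c'_y-c_y\|^2\le N\delta$, replace $\bar\xi$ by $(1-\alpha)\bar\xi+\alpha c'$ (a \emph{serious step}). Otherwise keep $\bar\xi$ (a \emph{null step}). In both cases replace $M$ by $M'$.
\item[Step 3:] If $4\delta\le\eta$, return $\bar\xi_y$. Otherwise halve $\delta$ and go to Step 2.
\end{description}
\end{alg}

\begin{alg}[GRB]\label{alg:outer}\leavevmode
\begin{description}
\item[Step 1:] Input $x_1\in\X$ and set $k=1$.
\item[Step 2:] Let $y_k$ be the output of Algorithm \ref{alg:inner} at $z=x_k$. Compute an $\eta'$-minimizer $x_{k+1}$ of $F_{x_k}(\cdot,y_k)$ on $\X$.
\item[Step 3:] If $\|x_{k+1}-x_k\|>\eps_x/8$, increase $k$ by one and go to Step 2.
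\item[Step 4:] Return
\[
\hat x=\mathcal P_\X\big(x_{k+1}-\tfrac13\nabla_xF_{x_k}(x_{k+1},y_k)\big),\qquad
\hat y=\mathcal P_\Y\big(y_k+\tfrac14[\nabla_yf(x_{k+1},y_k)-\nabla r(y_k)]\big).
\]
\end{description}
\end{alg}

The next lemma contains the two properties of the regularizer that we use. Part (a) says that $r$ hardly affects stationarity. Part (b) takes the place of strong convexity. Its error term is quadratic in $t$, whereas without $\psi^*$ one would only have the bound $t\,w(K)$. This is why the cost of a phase will not grow as $\delta$ decreases.

\begin{lem}\label{lem:reg}
(a) The function $r$ is convex and has a $\mu$-Lipschitz gradient. On $\Y$ it satisfies $|r|\le N^2\eps_y^2/16$ and $\|\nabla r\|\le\eps_y/4$.

(b) For every model $M$ and every $t>0$,
\begin{gather}
V_M(0)-8N^3t^2\le\E V_M(tg)\le V_M(0),\label{stab}\\
(M+Q)(C_t(M))\le V_M(0)+32N^3t^2.\label{center}
\end{gather}
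\end{lem}

\begin{proof}
(a) As a Moreau envelope of $\psi^*$, the function $r$ is convex and $\mu$-smooth, and $\nabla r(y)=\mu(y-u)$ for the minimizer $u$ in \eqref{reg}. For $y\in\Y$, \eqref{range} and $\dist(y,K)\le N^2\eps_y$ give
\[
-N^2\eps_y^2/16\le r(y)\le\mu N^4\eps_y^2/2=N^2\eps_y^2/16 .
\]
Therefore $\|\nabla r(y)\|^2=2\mu(r(y)-\psi^*(u))\le\eps_y^2/32$.

(b) The upper bound in \eqref{stab} is Jensen's inequality. For the lower bound let
\[
G(u)=\min_{y\in\Y}\Big\{M(y)+\frac\mu2\|y-u\|^2\Big\},
\]
a finite convex function on $\R^m$, and let $u_0$ minimize $G+\psi^*$. There is $\theta_0\in\partial\psi^*(u_0)$ with $-\theta_0\in\partial G(u_0)$. Bounding $G$ below by its linearization gives
\[
V_M(\theta)\ge G(u_0)+\ip{\theta_0}{u_0}-\psi(\theta_0+\theta),
\]
with equality at $\theta=0$. Adding independent Gaussians and using the subadditivity of $h_K$, we obtain
\begin{align*}
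V_M(0)-\E V_M(tg)&\le\E h_K\big(\theta_0+\sqrt{\sigma^2+t^2}\,g\big)-\E h_K(\theta_0+\sigma g)\\
&\le\big(\sqrt{\sigma^2+t^2}-\sigma\big)w(K)\le\frac{t^2w(K)}{2\sigma}\le8N^3t^2 .
\end{align*}
Finally let $(y,u)=\xi_M(tg)$. Using this pair in \eqref{V} at $2tg$ shows $V_M(2tg)\le V_M(tg)-t\ip gu$. Hence
\[
(M+Q)(y,u)=V_M(tg)+t\ip gu\le2V_M(tg)-V_M(2tg).
\]
Take expectations, and use the convexity of $M+Q$ and \eqref{stab} at $t$ and $2t$. This gives \eqref{center}.
\end{proof}

\section{Complexity Analysis in the Nonconvex-Concave Setting}\label{sec:ncc}
\subsection{The Dual Procedure}
We begin by comparing a cut with the function $\varphi_z$.

\begin{lem}\label{lem:cut}
For all $q,y\in\Y$ we have $\ell_q(y)\le\varphi_z(y)\le\ell_q(y)+\frac32\|y-q\|^2+2\eta'$.
\end{lem}

\begin{proof}
Concavity gives $\varphi_z(y)\ge-F_z(x_q,y)\ge\ell_q(y)$. Let $x^*$ minimize $F_z(\cdot,q)$ on $\X$ and let $b=\|y-q\|$. For each $x\in\X$,
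\begin{align*}
F_z(x,y)&\ge F_z(x,q)+\ip{\nabla_yf(x,q)}{y-q}-\tfrac12b^2\\
&\ge-\ell_q(y)-\eta'+\tfrac12\|x-x^*\|^2-b\|x-x^*\|-b\|x^*-x_q\|-\tfrac12b^2 .
\end{align*}
Here $\frac12\|x-x^*\|^2-b\|x-x^*\|\ge-\frac12b^2$. Also $b\|x^*-x_q\|\le\frac12b^2+\eta'$, because $\frac12\|x^*-x_q\|^2\le\eta'$. Minimizing over $x$ proves the upper bound.
\end{proof}

We count null steps with the potential $\E V_M(tg)$, which cannot decrease within a phase.

\begin{lem}\label{lem:null}
A null step increases $\E V_M(tg)$ by $\Omega\big(\delta/(N\sqrt\Lambda)\big)$.
\end{lem}

\begin{proof}
Let $(y,u)=\xi_M(tg)$ and $(y',u')=\xi_{M'}(tg)$. Put $Z(g)=V_{M'}(tg)-V_M(tg)\ge0$ and $p=\E Z$. We bound the movement of $y-u$ and of $u$ separately.

The objective in \eqref{V} is a convex function plus $\frac\mu2\|y-u\|^2$, and $M'\ge M$. So $Z\ge\frac\mu2\|(y'-u')-(y-u)\|^2$, and
\begin{equation}\label{mv1}
\|\E(y'-u')-\E(y-u)\|\le\sqrt{2p/\mu}=4N\sqrt p .
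\end{equation}

Next, $\nabla Z=t(u-u')$ almost everywhere. The Gaussian Poincar\'e inequality $\operatorname{Var}Z\le\E\|\nabla Z\|^2$ gives $(\E Z^2)^{1/2}\le p+t\diam K$. Let $a$ be a unit vector and $\lambda\ge0$. Then $\E(\ip ag-\lambda)_+^2\le e^{-\lambda^2/2}$. Gaussian integration by parts, $Z\ge0$ and the Cauchy--Schwarz inequality yield
\begin{equation}\label{mv2}
t\ip a{\E(u-u')}=\E[\ip agZ]\le\lambda p+\E[(\ip ag-\lambda)_+Z]\le(\lambda+1)p+te^{-\lambda^2/4}\diam K .
\end{equation}

A segment of length $d$ has width $d/\sqrt{2\pi}$, so $\diam K\le3N^{5/2}\eps_y$. Throughout Algorithm \ref{alg:inner}, $\delta\ge\eta/8=2^{-16}\eps_y^2$. Choose $\lambda=\cO(\sqrt\Lambda)$ with $e^{\lambda^2/4}=9\cdot2^8N^2$. Then $e^{-\lambda^2/4}\diam K\le\frac13\sqrt{N\delta}$. At a null step, \eqref{mv1} and \eqref{mv2} therefore give
\[
\sqrt{N\delta}<\|c'_y-c_y\|\le4N\sqrt p+(\lambda+1)p/t+\tfrac13\sqrt{N\delta}.
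\]
One of the first two terms on the right is at least $\frac13\sqrt{N\delta}$. Thus $p\ge\delta/(144N)$ or $p\ge\delta/(3\sqrt{32}\,N(\lambda+1))$.
\end{proof}

\begin{lem}\label{lem:inner}
Algorithm \ref{alg:inner} makes $\cO(N\Lambda^{5/2})$ oracle calls and returns an $\eta$-minimizer of $\varphi_z+r$ on $\Y$.
\end{lem}

\begin{proof}
Let $H(y,u)=\varphi_z(y)+Q(y,u)$ and $\Gamma=H(\bar\xi)-V_M(0)$. By Lemma \ref{lem:cut},
\begin{equation}\label{sandwich}
V_M(0)\le\min_{\Y\times K}H=\min_\Y(\varphi_z+r)\le(\varphi_z+r)(\bar\xi_y)\le H(\bar\xi).
\end{equation}
We claim that $\Gamma\le8\delta$ at the start of each phase and $\Gamma\le4\delta$ at its end. Initially $\Gamma\le\frac32D^2+2\eta'\le8\delta$. Null steps do not increase $\Gamma$.

At a serious step the new pair $\bar\xi^+$ satisfies $\|\bar\xi^+_y-q\|^2\le\alpha^2N\delta=\alpha\delta$. Also $2\eta'\le\alpha\delta/2$. By Lemma \ref{lem:cut}, convexity and \eqref{center},
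\begin{align*}
H(\bar\xi^+)&\le(\ell_q+Q)(\bar\xi^+)+2\alpha\delta\le(1-\alpha)H(\bar\xi)+\alpha(M'+Q)(c')+2\alpha\delta\\
&\le(1-\alpha)H(\bar\xi)+\alpha V_{M'}(0)+3\alpha\delta .
\end{align*}
Since $V_{M'}(0)\ge V_M(0)$, the new gap satisfies $\Gamma^+-3\delta\le(1-\alpha)(\Gamma-3\delta)$. After $2N$ serious steps, $\Gamma\le3\delta+5e^{-2}\delta\le4\delta$. This proves the claim, and \eqref{sandwich} gives the accuracy of the output.

By \eqref{stab}, the potential at the start of a phase is at least $V_M(0)-\delta/4\ge\min H-9\delta$. It never exceeds $\min H$. By Lemma \ref{lem:null}, a phase thus has $\cO(N\sqrt\Lambda)$ null steps. There are $\cO(\Lambda)$ phases, and each step costs $\cO(\Lambda)$ calls.
\end{proof}

\subsection{The Outer Loop}
Define
\[
\Phi_r(x)=\max_{y\in\Y}\{f(x,y)-r(y)\},\qquad P(z)=\min_{x\in\X}\{\Phi_r(x)+\|x-z\|^2\}.
\]

\begin{lem}\label{lem:outer}
If $\|x_{k+1}-x_k\|>\eps_x/8$, then $P(x_{k+1})\le P(x_k)-\eps_x^2/128$. Otherwise $(\hat x,\hat y)$ is $(\eps_x,\eps_y)$-stationary.
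\end{lem}

\begin{proof}
Write $z=x_k$, and let $x^*$ attain $P(z)$. The function $F_z-r$ is convex-concave, so $P(z)=-\min_\Y(\varphi_z+r)$ by the minimax theorem. Lemma \ref{lem:inner} then gives
\[
F_z(x^*,y_k)-r(y_k)\le P(z)\le-\varphi_z(y_k)-r(y_k)+\eta .
\]
So both $x^*$ and $x_{k+1}$ are $\eta$-minimizers of $F_z(\cdot,y_k)$. By strong convexity, $\|x^*-x_{k+1}\|\le2\sqrt{2\eta}=2\zeta\le\eps_x/32$. In the first case,
\[
P(x_{k+1})\le P(z)-\|x^*-z\|^2+\|x^*-x_{k+1}\|^2\le P(z)-\frac{9-1}{32^2}\,\eps_x^2 .
\]

Consider the second case. The step to $\hat x$ decreases $F_z(\cdot,y_k)$ by at least $\frac32\|\hat x-x_{k+1}\|^2$, so $\|\hat x-x_{k+1}\|\le\zeta$. Put $d=\nabla_yf(x_{k+1},y_k)-\nabla r(y_k)$ and $b=\|\hat y-y_k\|$. The projection inequality gives $\ip d{\hat y-y_k}\ge4b^2$. Apply Lemma \ref{lem:cut} with $q=y_k$ and $x_q=x_{k+1}$, and use the $\mu$-smoothness of $r$:
\[
(\varphi_z+r)(\hat y)\le(\varphi_z+r)(y_k)-4b^2+2b^2+2\eta' .
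\]
Hence $2b^2\le\eta+2\eta'$ and $b\le\zeta$. It follows that $\|\nabla f(\hat x,\hat y)-\nabla f(x_{k+1},y_k)\|\le2\zeta$. The two projections provide the normal vectors
\[
3(x_{k+1}-\hat x)-\nabla_xf(x_{k+1},y_k)-2(x_{k+1}-x_k)\in\mathcal N_\X(\hat x),\qquad 4(y_k-\hat y)+d\in\mathcal N_\Y(\hat y).
\]
With Lemma \ref{lem:reg}(a), the two residuals are at most $5\zeta+\eps_x/4\le\eps_x$ and $6\zeta+\eps_y/4\le\eps_y$.
\end{proof}

We now state the main result, for general $L$.

\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold, let $f(x,\cdot)$ be concave for each $x\in\X$, and let $\Phi(x_1)-\min_\X\Phi\le\Delta$. For $0<\eps_y\le\eps_x$ put $N=N(\Y,\eps_y/L)$. Then Algorithm \ref{alg:outer}, applied to $f/L$ with tolerances $\eps_x/L$ and $\eps_y/L$, returns an $(\eps_x,\eps_y)$-stationary pair of $f$ after
\[
\cO\Big(N\Big(1+\frac{L\Delta+N^2\eps_y^2}{\eps_x^2}\Big)\log^{5/2}\Big(2+\frac{LD}{\eps_y}\Big)\Big)
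\]
oracle calls.
\end{thm}

\begin{proof}
By scaling, take $L=1$. We have $P(x_1)\le\Phi_r(x_1)$ and $P\ge\min_\X\Phi_r$. Lemma \ref{lem:reg}(a) thus gives $P(x_1)-\inf P\le\Delta+N^2\eps_y^2/8$. By Lemma \ref{lem:outer}, the algorithm returns a stationary pair after at most $1+(128\Delta+16N^2\eps_y^2)/\eps_x^2$ iterations. By Lemma \ref{lem:inner}, each costs $\cO(N\Lambda^{5/2})$ calls.
\end{proof}

\begin{cor}\label{cor}
In the setting of Theorem \ref{thm:main}, let $\eps_x=\eps_y=\eps\le L$. Then an $\eps$-stationary pair is found in
\[
\tO\big(L\Delta\,\eps^{-2}(L/\eps)^{a}+(L/\eps)^{3a}\big)
\]
calls, where
\begin{itemize}
\item[(a)] $a=2/5$ if $\Y$ is the simplex, or any convex hull of $\operatorname{poly}(m)$ points of $\mathbb B$;
\item[(b)] $a=2p/(3p+2)$ if $\Y$ is contained in the unit $\ell_p$ ball, $1\le p\le2$.
\end{itemize}
\end{cor}

\begin{proof}
The convex hull of $v$ points of $\mathbb B$ has width at most $\sqrt{2\log v}$, so (a) follows from \eqref{Nbound}.

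For (b), let $\|y\|_p\le1$ and let $j$ be a positive integer. The $j$ entries of $y$ of largest magnitude have $\ell_1$ norm at most $j^{1-1/p}$. The others have magnitude at most $j^{-1/p}$, and hence Euclidean norm at most $j^{1/2-1/p}$. Let $K$ be the $\ell_1$ ball of radius $j^{1-1/p}$, whose width is at most $j^{1-1/p}\sqrt{2\log(2m)}$. Both conditions of Definition \ref{def:N} hold with $N=j$ and $s=\eps/L$ once $j^{3/2+1/p}\ge L\sqrt{2\log(2m)}/\eps$.
\end{proof}

For arbitrary $\Y$, the first bound in \eqref{Nbound} recovers \eqref{sota} up to the logarithmic factor. For every $p<2$, the exponent $2+a$ is smaller than $5/2$. This is consistent with the lower bound of \cite{ZXS}, in which the dual set is part of the construction.

\section{Complexity Analysis in the Convex-Nonconcave Setting}\label{sec:cnc}
Definition \ref{def:stat} is symmetric in the players, so the same algorithm applies with their roles exchanged. The relevant geometry is now that of $\X$.

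\begin{thm}\label{thm:cnc}
Let Assumption \ref{ass} hold and let $f(\cdot,y)$ be convex for each $y\in\Y$. Put $\Psi(y)=\min_{x\in\X}f(x,y)$, and let $y_1\in\Y$ satisfy $\max_\Y\Psi-\Psi(y_1)\le\Delta$. With $N=N(\X,\eps/L)$, an $\eps$-stationary pair can be found in
\[
\cO\big((NL\Delta\,\eps^{-2}+N^3)\log^{5/2}(2+LD/\eps)\big)
\]
calls. In particular, Corollary \ref{cor} holds with $\X$ in place of $\Y$.
\end{thm}

\begin{proof}
Apply Theorem \ref{thm:main} to $\min_{y\in\Y}\max_{x\in\X}(-f(x,y))$. This problem is nonconvex-concave, its value function is $-\Psi$, and its two residuals are those of $f$ in the opposite order.
\end{proof}

\section{A Lower Bound on the Simplex}\label{sec:lower}
An algorithm here is any deterministic rule that knows $\X,\Y$ and the parameters, queries feasible points, and outputs a feasible point. The auxiliary symbols of Sections \ref{sec:alg} and \ref{sec:ncc} are reused with new meanings.

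The instance consists of many blocks of $k$ dual coordinates. Primal stationarity forces the blocks to be filled one after another, and the coordinates of a block are revealed one per query. A simplex has too little mass to fill all blocks at once. We therefore group them into epochs, and switch each epoch off when it is complete.

\subsection{The Instance}
Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Fix a smooth nondecreasing $\omega\ge0$ whose derivative has compact support and equals $2$ on $[-1,1]$. Put $A=\|\omega\|_\infty\|\chi''\|_\infty$ and $h(s)=(s+4)\chi(2s)$. Then
\[
0\le h(s)\le\min\{10|s|,\ |s|+5\}.
\]
The absolute constants $C_1,\dots,C_4\ge1$ are chosen below, in this order.

Take integers $k\ge2$, $1\le q\le k$ and $E\ge1$, and a number $\varrho\ge C_2q^2k^{3/2}$. Put $B=Eq^2$ and $\theta=k^{-1/2}$. The feasible sets are
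\begin{align*}
\X&=\{x=(u,\lambda,z)\in(\R^m)^3:\ \|u\|\le C_1q,\ \ \|\lambda\|,\|z\|\le C_4\varrho\sqrt{Bk}\},\\
\Y&=\{y\in\R^m_+:\ \textstyle\sum_iy_i=\varrho\}.
\end{align*}
Block $b\in\{1,\dots,B\}$ owns coordinates $u_b$, $\lambda_{b,1},\dots,\lambda_{b,k-1}$ and $y_{b,1},\dots,y_{b,k}$. Epoch $j\in\{1,\dots,E\}$ consists of the blocks $I_j=\{(j-1)q^2+1,\dots,jq^2\}$ and owns a coordinate $z_j$. The positions of these coordinates are chosen later. All other coordinates are \emph{idle}, and $m$ is large enough that $y$ has at least $\varrho^2$ idle coordinates. Write
\[
s_b=y_{b,1}/\sqrt k,\qquad s'_b=y_{b,k}/\sqrt k,\qquad v_{b,i}=y_{b,i}-y_{b,i+1},\qquad p_b=(h(u_b)-s_b)_+ .
\]
Let $\pi_b=1$ if $b$ is the first block of its epoch, and $\pi_b=\chi(s'_{b-1})$ otherwise. Define
\begin{gather*}
S_j=\sum_{b\in I_j}\big(\tfrac12p_b^2+\pi_b\,\omega(u_b)\big),\qquad
\gamma_j=\chi(z_{j-1}/q)\big(1-\chi(z_j/q)\big),\\
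\hat\pi_j=\chi(s'_{jq^2})+\chi(z_{j+1}),\qquad
W(s)=C_3\int_0^st\,\chi(2t)\big(1-\chi(t/q-2)\big)\,dt,
\end{gather*}
with the constants $z_0=2q$ and $z_{E+1}=0$. The objective is
\begin{equation}\label{hard}
\begin{aligned}
f(x,y)={}&\frac{\|x\|^2}2-\frac{\|y\|^2}{2k^2}-\frac12\sum_{b,i}\dist^2\big(\lambda_{b,i}+v_{b,i},[-\theta,\theta]\big)\\
&-\frac A2\sum_b\big(s'_b-\tfrac12\big)_+^2-\sum_j\big(\gamma_jS_j+\hat\pi_j\,\omega(z_j)+W(z_j)\big).
\end{aligned}
\end{equation}
We call the summands of the first sum \emph{links}.

\begin{lem}\label{lem:class}
The function \eqref{hard} is concave in $y$. Its gradient is $L_0$-Lipschitz on $\X\times\Y$ for an absolute constant $L_0$, and $\Phi(0)-\min_\X\Phi=\cO(B)$.
\end{lem}

\begin{proof}
The only terms that are not evidently concave contain some $\chi(s'_b)$. Each $\chi(s'_b)$ occurs once, with a coefficient in $[-\|\omega\|_\infty,0]$ that does not depend on $y$. Its second derivative is supported in $[1,2]$, so the term $-\frac A2(s'_b-\frac12)_+^2$ compensates for it.

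On $\Y$ we have $s_b\ge0$, so $p_b\le h(u_b)$. In particular $p_b\le5$ wherever $h''(u_b)\ne0$. Therefore $S_j=\cO(q^2)$, $\|\nabla S_j\|=\cO(q)$, and $\nabla S_j$ is $\cO(1)$-Lipschitz, with constants that depend only on $\chi$, $\omega$ and $C_1$. The first and second derivatives of $\gamma_j$ are $\cO(1/q)$ and $\cO(1/q^2)$. So $\gamma_jS_j$ has an $\cO(1)$-Lipschitz gradient, as does every other summand in \eqref{hard}. Each coordinate occurs in a bounded number of summands, which gives $L_0$.

Since $f\le\frac12\|x\|^2$, we have $\Phi(0)\le0$. Now spread $y$ uniformly over its idle coordinates. Then $\|y\|\le1$, and the links total at most $\frac12\|\lambda\|^2$ in absolute value. Hence $f(x,y)\ge-\cO(Eq^2)$ for all $x\in\X$.
\end{proof}

\begin{lem}\label{lem:barrier}
Every $(1/4,\,q/k)$-stationary pair of \eqref{hard} has $z_E\ge1$.
\end{lem}

\begin{proof}
By stationarity there are $\nu\in\R$ and a vector $e$ with $\|e\|\le q/k$ such that
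\begin{equation}\label{dual}
\partial f/\partial y_i\le\nu+e_i\quad\text{for all }i,\quad\text{with equality if }y_i>0 .
\end{equation}
There are also $\beta_1,\beta_2,\beta_3\ge0$, each zero if its ball constraint is inactive, such that
\begin{equation}\label{primal}
\|\nabla_xf+(\beta_1u,\beta_2\lambda,\beta_3z)\|\le1/4 .
\end{equation}
Let $c_{b,i}$ be the projection of $\lambda_{b,i}+v_{b,i}$ onto $[-\theta,\theta]$. Put $\tau_{b,i}=\lambda_{b,i}+v_{b,i}-c_{b,i}$ and $\tau_{b,0}=\tau_{b,k}=0$. The links contribute $\tau_{b,i-1}-\tau_{b,i}$ to $\partial f/\partial y_{b,i}$, and
\begin{equation}\label{dlambda}
\partial f/\partial\lambda_{b,i}=\lambda_{b,i}-\tau_{b,i}=c_{b,i}-v_{b,i}.
\end{equation}

\emph{Step 1: $\nu\le k^{-3/2}$.} Call a link \emph{bad} if $\tau_{b,i}v_{b,i}<0$. At a bad link, $\lambda_{b,i}$, $c_{b,i}$ and $-v_{b,i}$ have the same sign, and $|c_{b,i}|=\theta$. The square of the corresponding entry in \eqref{primal} is thus at least $(\theta+|v_{b,i}|)^2\ge4\theta|v_{b,i}|$. Let $d_b$ be the sum of $|v_{b,i}|$ over the bad links of block $b$. It follows that $\sum_bd_b\le\sqrt k/64$.

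Define $\bar y$ to equal $y$ on idle coordinates, and set
\[
\bar y_{b,i}=\Big(y_{b,i}-d_b+\sum_{l<i,\ (b,l)\text{ bad}}v_{b,l}\Big)_+ .
\]
Then $0\le\bar y\le y$ and $\sum_i\bar y_i\ge\varrho-2k\sum_bd_b\ge\varrho/2$. Across a bad link $\bar y$ is constant. Across any other link its difference is zero or has the sign of $v_{b,i}$. So $\tau_{b,i}(\bar y_{b,i}-\bar y_{b,i+1})\ge0$ for all links, and the links contribute at most zero to $\ip{\nabla_yf}{\bar y}$. Among the remaining terms, only those with $p_b^2$ can have a positive partial derivative in $y$, and $p_bs_b\le h(u_b)^2/4\le25u_b^2$. By \eqref{dual},
\[
\nu\sum_i\bar y_i=\ip{\nabla_yf-e}{\bar y}\le\frac qk\|\bar y\|-\frac{\|\bar y\|^2}{k^2}+\sum_bp_bs_b\le\frac{q^2}4+25C_1^2q^2 .
\]
The claim follows with $C_2=51C_1^2$.

\emph{Step 2: blocks are nearly constant.} Sum \eqref{dual} over the first $i$ coordinates of block $b$, and separately over the remaining ones. The links contribute $-\tau_{b,i}$ and $\tau_{b,i}$, respectively, and the other terms contribute at least $-\cO(\varrho)$. With Step 1 this gives $|\tau_{b,i}|=\cO(\varrho)$. So $\|\nabla_\lambda f-\lambda\|=\cO(\varrho\sqrt{Bk})$. Also $\|\nabla_zf-z\|=\cO(q\sqrt E)$. By \eqref{primal}, the constraints on $\lambda$ and $z$ are inactive if $C_4$ is large, and then $\beta_2=\beta_3=0$. Now \eqref{primal} and \eqref{dlambda} give $\sum_i|v_{b,i}|\le k\theta+\sqrt k/4$. Hence
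\begin{equation}\label{flat}
|y_{b,i}/\sqrt k-s_b|\le5/4\quad\text{for all }b,i .
\end{equation}

\emph{Step 3: one epoch is on.} The derivative of $\sum_l\gamma_lS_l$ in $z_j$ vanishes unless $q\le z_j\le2q$. It is $\cO(q)$, with a constant independent of $C_3$. Choose $C_3$ so that its absolute value is at most $(C_3-2)q$. For $1\le z_j\le3q$ we have $W'(z_j)=C_3z_j$, and so $\partial f/\partial z_j\le-z_j\le-1$. If $z_j<1$ and $\hat\pi_j\ge1$, then $\partial f/\partial z_j\le z_j-\omega'(z_j)\le-1$. Both cases contradict \eqref{primal}. Thus, for every $j$,
\begin{equation}\label{clock}
\text{either }z_j>3q,\quad\text{or }z_j<1\text{ and }\hat\pi_j<1 .
\end{equation}
In particular, $z_{j+1}>3q$ implies $z_j>3q$. Suppose from now on that $z_E<1$. Then there is $J$ such that $z_j>3q$ for $1\le j<J$ and $z_j<1$ for $j\ge J$. So $\gamma_J=1$, and $\gamma_j=0$ for $j\ne J$.

\emph{Step 4: the constraint on $u$ is inactive.} Let $b\in I_J$, and let $e_b$ be the part of $e$ in block $b$. Sum \eqref{dual} over the block and multiply by $\sqrt k$. The links cancel, and Step 1 and \eqref{flat} give
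\[
p_b\le1+k\|e_b\|+(1+A)(s_b+\tfrac54)+\|\omega\|_\infty\|\chi'\|_\infty\le C_0(1+s_b)+k\|e_b\| ,
\]
where $C_0$ depends only on $\chi$ and $\omega$. We take $C_0\ge5\|h'\|_\infty+\|\omega'\|_\infty$ as well. If $p_b>0$, then $s_b\le|u_b|+5-p_b$. So in all cases
\[
p_b\le\frac{C_0}{1+C_0}|u_b|+6+k\|e_b\| .
\]
The vector $u-\nabla_uf$ is supported on the $q^2$ coordinates $u_b$ with $b\in I_J$. Its entries there are $h'(u_b)p_b+\pi_b\omega'(u_b)\in[0,p_b+C_0]$. By \eqref{primal},
\[
\|u\|\le\|u-\nabla_uf\|+\tfrac14\le\frac{C_0}{1+C_0}\|u\|+(C_0+8)q .
\]
With $C_1=(1+C_0)(C_0+9)$ we get $\|u\|<C_1q$. Thus $\beta_1=0$ and $|\partial f/\partial u_b|\le1/4$.

\emph{Step 5: the epoch is complete.} Let $b\in I_J$ have $\pi_b=1$. If $u_b\le1$, then $\partial f/\partial u_b\le u_b-\omega'(u_b)\le-1$, which is impossible. So $u_b>1$, and
\[
-\tfrac14\le\partial f/\partial u_b\le u_b-p_b\le s_b-4 .
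\]
By \eqref{flat}, $s'_b\ge5/2$, so $\chi(s'_b)=1$. Induction from the first block of $I_J$ gives $\hat\pi_J\ge1$. Since $z_J<1$, this contradicts \eqref{clock}.
\end{proof}

\subsection{The Resisting Oracle}
We now choose the positions of the coordinates against a given algorithm.

\begin{lem}\label{lem:oracle}
There is $m=\operatorname{poly}(\varrho,B,k)$ with the following property. For every deterministic algorithm that makes fewer than $Bk$ calls, the coordinates can be placed so that its output has $z_E<1$.
\end{lem}

\begin{proof}
Arrange the owned coordinates in a sequence of groups. Block $b$ contributes, in order,
\[
\{u_b\},\ \{y_{b,1}\},\ \{\lambda_{b,1},y_{b,2}\},\ \dots,\ \{\lambda_{b,k-1},y_{b,k}\},
\]
and the group $\{z_j\}$ follows the last block of epoch $j$. There are more than $Bk$ groups, and the last is $\{z_E\}$. Call a coordinate \emph{small} if its absolute value is below $\theta/4$. For $l\ge1$, let $f_l$ be obtained from \eqref{hard} by replacing the coordinates of groups $l+1,l+2,\dots$ with zero, except in $\|x\|^2$ and $\|y\|^2$. Then $f_l$ depends only on the positions of the first $l$ groups.

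Consider a feasible point at which groups $l,l+1,\dots$ are small. We claim that $f$ and $f_l$ have the same value and gradient there. It suffices to inspect the expressions that contain a replaced coordinate. The following statements hold both before and after the replacement.
\begin{itemize}
\item Such a link has three small arguments, so it vanishes near the point.
\item Each such $\chi(\cdot)$, $W(z_j)$ and $(s'_b-\frac12)_+^2$ vanishes near the point.
\item In such a $p_b^2$, the coordinate $u_b$ is small. So $p_b^2=(-s_b)_+^2$ near the point, and its value and gradient vanish because $s_b\ge0$.
\item Each such $\omega(u_b)$ or $\omega(z_j)$ is multiplied by $\gamma_j\pi_b$ or $\hat\pi_j$. This factor vanishes near the point, because the preceding group and all later groups are small.
\end{itemize}
This proves the claim.

On receiving query $l$, place group $l$ on unused positions that are small in queries $1,\dots,l$, and answer with $f_l$. After the output is given, place the remaining groups on unused positions that are small in all queries and in the output. A feasible point has at most $16k\|(x,y)\|^2=\operatorname{poly}(\varrho,B,k)$ coordinates that are not small, so a polynomial $m$ leaves enough positions. By the claim, all answers agree with the final function $f$. In the output, $z_E$ is small.
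\end{proof}

\begin{thm}\label{thm:lower}
There are absolute constants $c,C>0$ for which the following holds. Let
\[
0<\eps_y\le\eps_x\le L^{2/5}\eps_y^{3/5},\qquad \kappa:=\big(L\eps_x/\eps_y^2\big)^{2/7}\ge C,\qquad L\Delta\ge C\kappa^2\eps_y^2 .
\]
Then there are a dimension $m$, polynomial in $L/\eps_y$ and $L\Delta/\eps_x^2$, and a compact convex set $\X\ni0$ with the following property. Let $\Y$ be the probability simplex in $\R^m$. Consider the functions that satisfy Assumption \ref{ass}, are concave in $y$, and have $\Phi(0)-\min_\X\Phi\le\Delta$. Every deterministic algorithm that finds an $(\eps_x,\eps_y)$-stationary pair for all these functions makes at least
\[
c\,\frac{L\Delta}{\eps_x^2}\Big(\frac{L\eps_x}{\eps_y^2}\Big)^{2/7}
\]
calls on one of them.
\end{thm}

\begin{proof}
Put $\vartheta=\eps_y/\eps_x\le1$. The hypotheses give $\kappa\vartheta\ge1$ and $\vartheta^2\kappa^{7/2}=L/\eps_x$. For small absolute constants $c_1,c_2>0$, choose
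\[
k=\lceil c_1\kappa\rceil,\qquad q=\lceil k\vartheta\rceil,\qquad \varrho=\frac L{4L_0\eps_x},\qquad E=\Big\lfloor\frac{c_2L\Delta}{q^2\eps_x^2}\Big\rfloor .
\]
If $C$ is large, then $2\le k\le2c_1\kappa\le\kappa$, $q\le\min\{k,2\kappa\vartheta\}$ and $E\ge1$. Moreover $q^2k^{3/2}\le4(2c_1)^{3/2}L/\eps_x$, so $\varrho\ge C_2q^2k^{3/2}$ if $c_1$ is small.

Divide both feasible sets of \eqref{hard} by $\varrho$, so that $\Y$ becomes the probability simplex, and put
\[
\tilde f(x,y)=\frac L{L_0\varrho^2}f(\varrho x,\varrho y).
\]
By Lemma \ref{lem:class}, $\tilde f$ is $L$-smooth and concave in $y$. Its initial gap is $\cO(B\eps_x^2/L)$, which is at most $\Delta$ if $c_2$ is small. We have $\nabla\tilde f(x,y)=4\eps_x\nabla f(\varrho x,\varrho y)$ and $\vartheta/4\le q/k$. So an $(\eps_x,\eps_y)$-stationary pair of $\tilde f$ yields a $(1/4,q/k)$-stationary pair of $f$. By Lemmas \ref{lem:barrier} and \ref{lem:oracle}, finding one takes at least $Bk=Eq^2k=\Omega(\kappa L\Delta/\eps_x^2)$ calls.
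\end{proof}

Two cases deserve mention. For $\eps_x=\eps_y=\eps$ and fixed $L,\Delta$, Theorems \ref{thm:main} and \ref{thm:lower} place the deterministic complexity on simplices of polynomial dimension between $\Omega(\eps^{-16/7})$ and $\tO(\eps^{-12/5})$. For $\eps_x=L^{2/5}\eps_y^{3/5}$ we have $\kappa=(L/\eps_y)^{2/5}$, and the two bounds agree up to logarithms:
\[
\tilde\Theta\Big(\frac{L\Delta}{\eps_x^2}\Big(\frac L{\eps_y}\Big)^{2/5}\Big).
\]
Hence $2/5$ is the smallest exponent for which a bound of this form can hold for all tolerances.

\section{Conclusions and Discussion}\label{sec:end}
Under the assumptions of \cite{AGP}, the factor $(L\diam\Y/\eps)^{1/2}$ in the complexity of game stationarity can be replaced, up to logarithms, by $N(\Y,\eps/L)$. This lowers the exponent $5/2$ on every $\ell_p$ ball with $p<2$, and brings it to $12/5$ on the simplex. The same holds for convex-nonconcave problems with the sets exchanged. On the simplex, no deterministic algorithm has an exponent below $16/7$.

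The exact exponent for equal tolerances remains open. The GRB algorithm discards its cuts after each proximal step, while the hard instance never reuses a dual coordinate, so either bound might be improved. We also do not know whether a single-loop method with bounded memory can achieve an exponent below $5/2$ on the simplex.

\begin{thebibliography}{99}
\bibitem{ALST} J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.
\bibitem{BKLLS} S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. arXiv:1811.00999, 2018.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184, 2020.
\bibitem{Ke} S. Ke, S. Mei, J. Zhang. Efficient parameter-free first-order methods for nonsmooth composite minimax optimization. arXiv:2609.25752, 2026.
\bibitem{Lan} G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program. 149, 2015.
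\bibitem{Li} J. Li, M. Nagarajan, S. Pan, N. Zhang. Smoothing meets perturbation: unified and tight analysis for nonconvex-concave minimax optimization. arXiv:2602.14185, 2026.
\bibitem{LJJ} T. Lin, C. Jin, M. I. Jordan. Near-optimal algorithms for minimax optimization. COLT, 2020.
\bibitem{Loginov} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
\bibitem{MBGM} D. Mart\'inez-Rubio, B. Bullins, C. Guzm\'an, M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.
\bibitem{MG} D. Mart\'inez-Rubio, C. Guzm\'an. Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.
\bibitem{OLR} D. M. Ostrovskii, A. Lowy, M. Razaviyayn. Efficient search of first-order Nash equilibria in nonconvex-concave smooth min-max problems. SIAM J. Optim. 31, 2021.
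\bibitem{Ouyang} Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.
\bibitem{Pan} S. Pan, T. Zheng, J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235, 2026.
\bibitem{Sellke} M. Sellke. Chasing convex bodies optimally. arXiv:1905.11968, 2019.
\bibitem{Wu} Q. Wu, Z. Gu, J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.
\bibitem{AGP} Z. Xu, H. Zhang, Y. Xu, G. Lan. A unified single-loop alternating gradient projection algorithm for nonconvex-concave and convex-nonconcave minimax problems. Math. Program. 201, 2023. arXiv:2006.02032.
\bibitem{SGDA} J. Zhang, P. Xiao, R. Sun, Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. NeurIPS, 2020.
\bibitem{ZXS} M. Zhang, Z. Xu, A. M.-C. So. A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex--concave minimax optimization. arXiv:2609.17973, 2026.
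\end{thebibliography}
\end{document}
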